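\documentclass[smallextended,numbook,runningheads]{svjour3}
\smartqed
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{mathptmx}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\title{A Transposed Fixed Point Algorithm and an Order Barrier for Computing the Matrix Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A transposed algorithm and an order barrier for the matrix square root}
\institute{}
\maketitle

\begin{abstract}
Oviedo, Lara and Dalmau proposed two scaled fixed point iterations for the square root of a symmetric positive definite matrix $A$. We determine how far the order of such methods can be raised without losing stability. Consider cycles of rational steps of bounded cost, with arbitrary scaling parameters, in which every step also fixes the square roots of nearby nonsymmetric matrices. The best order per step of a stable cycle is $1+\Theta(1/\log\kappa)$ as the condition number $\kappa$ grows. We also construct an iteration that escapes this barrier by using transposes. It keeps a single iterate, costs one inverse and two products per step, and has $A^{1/2}$ as an attracting fixed point for every symmetric positive definite $A$. It converges quadratically from every positive definite start that commutes with $A$. It converges at least linearly to a symmetric square root from every nonsingular start, and to $A^{1/2}$ from almost every start with positive determinant.
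\end{abstract}

\section{Introduction}
\label{sec:1}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD). We study iterations for the SPD solution $S=A^{1/2}$ of
\begin{equation}
X^2=A \label{problem}
\end{equation}
that carry only one matrix from each step to the next. We denote the extreme eigenvalues of $S$ by $a\le b$, so that $\kappa=b^2/a^2$ is the condition number of $A$. An iteration is \emph{stable} if its Fr\'echet derivative at $S$ has bounded powers \cite{HighamBook}. It is \emph{self--correcting} if this derivative has spectral radius below one.

The classical example is the simplified Newton iteration
\begin{equation}
X_{k+1}=\tfrac12(X_k+X_k^{-1}A). \label{Newton}
\end{equation}
It converges quadratically from an SPD start that commutes with $A$, but Higham \cite{Higham86} showed that it is unstable for $\kappa>9$. The usual remedy is to iterate on two coupled matrices, as in the methods of Denman and Beavers \cite{DB}, Meini \cite{Meini}, Iannazzo \cite{Iannazzo03} and Gawlik \cite{Gawlik}. Another is to compute the polar decomposition of a Cholesky factor \cite{HighamPolar}. These methods do not return to $A$ during the iteration, so they do not remove an error once it has been made. Recent work obtains self--correction from functional iterations \cite{BIMM}, or by solving a Sylvester equation with a stored Schur form at each step \cite{GKS}.

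Motivated by the linearly convergent iteration of Sra \cite{Sra}, Oviedo, Lara and Dalmau \cite{OLD} introduced two methods with a scaling parameter $\mu>0$,
\begin{align}
X_{k+1}&=(A+\mu X_k)(X_k+\mu I)^{-1}, \label{FPM1}\\
X_{k+1}&=(X_k^{\top}X_k+\mu I)^{-1}(X_k^{\top}A+\mu X_k). \label{FPM2}
\end{align}
Their aim was global convergence at the price of one inverse and at most two products per step. Their methods raise two questions. Can a suitable schedule of scaling parameters, possibly mixed with Newton steps, give a stable method of high order? And can a transpose such as the one in \eqref{FPM2} help, although the exact iterates from a commuting SPD start are symmetric?

We answer the first question with a lower bound. It concerns steps $\Phi(X,A)$ of bounded cost that satisfy $\Phi(X,X^2)=X$ for nonsymmetric as well as symmetric $X$, as \eqref{Newton}--\eqref{FPM2} do. Suppose that $\nu$ steps of a sequence are superlinear, and that the sequence amplifies errors at the root by at most $K\ge1$, to first order. In the worst case over $A$, the least possible length of the sequence is of order
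\begin{equation}
\nu+\frac{\nu^2\log\kappa}{\nu+\log K} \label{law}
\end{equation}
(Theorems \ref{thm:lower} and \ref{thm:upper}). The upper bound is attained by combining \eqref{FPM2}, its mirror image and \eqref{Newton}. It follows that the best order per step of a stable cycle is $1+\Theta(1/\log\kappa)$.

The answer to the second question is yes. Algorithm \ref{alg1} below stays within the budget of \cite{OLD} and reproduces the iterates of \eqref{Newton} from commuting SPD starts. Nevertheless it is self--correcting for every SPD matrix $A$, and it converges to a symmetric square root from every nonsingular start (Theorems \ref{thm:local} and \ref{thm:global}). Errors that do not commute with $A$ are in general removed only at a linear rate.

Earlier instability results \cite{Higham86,HighamBook} treat individual iterations. Order bounds for scalar iterations, such as Kung's \cite{Kung}, do not involve stability or $\kappa$. We know of no earlier bound of the form \eqref{law}. Nor do we know of an earlier single--matrix iteration with a fixed number of products and inverses that is both self--correcting for all SPD matrices and quadratically convergent from commuting starts.

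Section \ref{sec:2} derives the algorithm and Section \ref{sec:3} analyzes it. Section \ref{sec:4} proves the barrier and its sharpness. Section \ref{sec:5} extends the local part of the construction to $p$th roots, and Section \ref{sec:6} concludes.

\section{A transposed fixed point method}
\label{sec:2}
All iterations in this paper commute with orthogonal changes of basis, so we may take $S=\diag(s_1,\dots,s_n)$. Put $s=s_i$ and $t=s_j$. The derivatives of \eqref{Newton}, \eqref{FPM1} and \eqref{FPM2} at $S$ multiply the $(i,j)$ entry of an error by
\begin{equation}
\frac12\Big(1-\frac ts\Big),\qquad \frac{\mu-s}{\mu+t},\qquad \frac{\mu-st}{\mu+s^2}, \label{multipliers}
\end{equation}
respectively. Each has modulus below one when $s=t$, but may be large otherwise. For \eqref{FPM1} this has a global consequence.

\begin{proposition}\label{prop:counter}
Let $A=\diag(a^2,b^2)$ and $0<\mu\le(b-a)/2$. Then \eqref{FPM1} does not converge to $S$ from any nondiagonal SPD matrix $X_0$.
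\end{proposition}

\begin{proof}
As long as the iterates exist, $X_{k+1}\pm S=(\mu I\pm S)(X_k\pm S)(X_k+\mu I)^{-1}$. Hence $Z_k=(X_k-S)(X_k+S)^{-1}$ exists and equals $(\mu I-S)^kZ_0(\mu I+S)^{-k}$. The $(2,1)$ entry of $Z_0=I-2S(X_0+S)^{-1}$ is nonzero. Each step multiplies it by $(\mu-b)/(\mu+a)\le-1$, so $Z_k$ does not tend to zero. \qed
\end{proof}

The convergence theorem of \cite{OLD}, which is stated for every $\mu>0$, therefore needs a further hypothesis, such as an SPD start that commutes with $A$. It is not enough to start in the interval $[2A(A+I)^{-1},\frac12(A+I)]$ used there: for $A=\diag(4,100)$ this interval contains nondiagonal matrices.

To obtain a better method, we replace \eqref{problem} by the pair of equations
$$X^{\top}X=A,\qquad X=X^{\top}.$$
We take a Newton step for the first equation. That equation is invariant under orthogonal transformations from the left, so we then use an approximate rotation to move towards the second.

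\begin{algorithm}[H]
\begin{algorithmic}[1]
\REQUIRE $A\in\mathbb{R}^{n\times n}$ SPD, $X_0\in\mathbb{R}^{n\times n}$ nonsingular.
\FOR{$k=0,1,2,\dots$}
\STATE $Y_k=\frac12(X_k+X_k^{-\top}A)$;
\STATE $\mu_k=3\|Y_k\|_F$, \quad $\Omega_k=(Y_k-Y_k^{\top})/\mu_k$;
\STATE $X_{k+1}=(I-\Omega_k)Y_k$;
\ENDFOR
\end{algorithmic}
\caption{Transposed Fixed Point Method}\label{alg1}
\end{algorithm}

Each step takes one inverse and two products, and no eigenvalue estimates are needed. We write $X_{k+1}=\mathcal{T}(X_k)$.

\begin{remark}
Both halves of the step have known relatives. In the variable $XS^{-1}$, line 2 is Newton's iteration for the polar factor \cite{HighamPolar}. Up to transposition, it is also scaled gradient descent with step size $1/2$ for symmetric factorization, whose quadratic convergence is studied in \cite{LZMH}. By itself it finds a solution of $X^{\top}X=A$ that is in general not a square root. Line 4 is an Euler step for a gradient flow of the trace on the orthogonal group, of the kind studied by Brockett \cite{Brockett}. Combining a tangential step with a step towards an orthogonality constraint is also the idea of the landing method \cite{AP}.
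\end{remark}

\section{Convergence analysis}
\label{sec:3}
Let $\mathcal{R}$ be the compact set of symmetric square roots of $A$. We first compute the derivative of $\mathcal{T}$ at diagonal matrices.

\begin{lemma}\label{lem:derivative}
Let $R=\diag(r_i)\in\mathcal{R}$, $H=\diag(h_i)\succ0$ and $H^+=\frac12(H+H^{-1})$. Put $Y=H^+R=\diag(y_i)$ and $\mu=3\|Y\|_F$. Then $\mathcal{T}(HR)=Y$. Every matrix $E$ can be written uniquely as $(WH+G)R$ with $W$ skew--symmetric and $G$ symmetric, and $\mathcal{T}'(HR)[E]=(W^+H^++G^+)R$, where
\begin{equation}
g^+_{ij}=\frac12\Big(1-\frac1{h_ih_j}\Big)g_{ij},\qquad
w^+_{ij}=\Big(1-\frac{y_i+y_j}{\mu}\Big)w_{ij}+\frac{r_i-r_j}{\mu}\,g^+_{ij}. \label{lin}
\end{equation}
\end{lemma}

\begin{proof}
With $F=ER^{-1}$, the decomposition is given by
\begin{equation}
w_{ij}=\frac{f_{ij}-f_{ji}}{h_i+h_j},\qquad g_{ij}=\frac{h_if_{ij}+h_jf_{ji}}{h_i+h_j}. \label{split}
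\end{equation}
In the variable $V=XR^{-1}$, line 2 is $V\mapsto\frac12(V+V^{-\top})$. It maps $H$ to $H^+$, and its derivative maps $WH+G$ to $WH^++G^+$, where $G^+=\frac12(G-H^{-1}GH^{-1})$. Thus $dY=WY+G^+R$. Since $Y$ is symmetric, line 4 fixes $Y$, and the variation of $\mu$ has no first--order effect. Line 4 therefore subtracts $\mu^{-1}(WY+YW+G^+R-RG^+)Y$ from $dY$, which gives \eqref{lin}. \qed
\end{proof}

Taking $H=I$, we see that $\mathcal{T}'(R)$ is diagonalizable for each $R\in\mathcal{R}$, with eigenvalues
\begin{equation}
0\qquad\text{and}\qquad 1-\frac{r_i+r_j}{3\|S\|_F}\quad(i<j). \label{eigs}
\end{equation}

\begin{theorem}\label{thm:local}
For every SPD matrix $A$, the spectral radius of $\mathcal{T}'(S)$ is at most $1-2a/(3\|S\|_F)<1$. If $X_0$ is SPD and commutes with $A$, then Algorithm \ref{alg1} produces the iterates of \eqref{Newton}, which converge quadratically to $S$. Along this sequence, for all $1\le k<l$ and all $E$,
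\begin{equation}
\|\mathcal{T}'(X_{l-1})\cdots\mathcal{T}'(X_k)[E]\|_F\le 3\sqrt{\kappa}\;\frac{\|X_l\|_2}{\|S\|_2}\,\|E\|_F. \label{transient}
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eigs}. For the others, diagonalize $X_0$ and $A$ together. By Lemma \ref{lem:derivative}, $X_k=H_kS$ with $H_{k+1}=\frac12(H_k+H_k^{-1})$. This is \eqref{Newton}, and $H_k\succeq I$ for $k\ge1$.

Write $E=(W_kH_k+G_k)S$. By \eqref{split}, $\|W_k\|_F\le\|E\|_F/a$ and $\|G_k\|_F\le\sqrt2\|E\|_F/a$. By \eqref{lin}, for $j\ge k$,
$$\|G_{j+1}\|_F\le\tfrac12\|G_j\|_F,\qquad \|W_{j+1}\|_F\le\|W_j\|_F+\tfrac13\|G_{j+1}\|_F.$$
The propagated error is $W_lX_l+G_lS$. Its norm is therefore at most $(1+\frac{\sqrt2}3+\frac{\sqrt2}2)\|X_l\|_2\|E\|_F/a$, which proves \eqref{transient}. \qed
\end{proof}

For arbitrary starting matrices we use a Lyapunov function. Define
$$U_k=Y_kS^{-1},\qquad \varepsilon_k=\|U_k\|_F^2-n,\qquad \omega_k=\|\Omega_k\|_F,\qquad \Psi_k=2b\varepsilon_k-\tr Y_k,$$
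and let $\|\cdot\|_*$ denote the nuclear norm.

\begin{proposition}\label{prop:descent}
Let $X_0$ be nonsingular. Then every $X_k$ is nonsingular, and $\det X_k$ has the sign of $\det X_0$. The singular values of $U_k$ are at least one, and
\begin{align}
\|Y_{k+1}-(I-\Omega_k)Y_k\|_*&\le\tfrac34b\varepsilon_k+\tfrac12b\omega_k^2, \label{increment}\\
-bn\le\Psi_{k+1}&\le\Psi_k-\tfrac14b(\varepsilon_k+\omega_k^2). \label{descent}
\end{align}
\end{proposition}

\begin{proof}
With $V_k=X_kS^{-1}$ we have $U_k=\frac12(V_k+V_k^{-\top})$ and $V_{k+1}=(I-\Omega_k)U_k$. The first operation keeps the singular vectors and replaces each singular value $\sigma$ by $\frac12(\sigma+\sigma^{-1})\ge1$. For the second, skew--symmetry gives $\det(I-\Omega_k)>0$ and $(I-\Omega_k)^{\top}(I-\Omega_k)=I+\Omega_k^{\top}\Omega_k$. This proves the first assertions. It also shows that $\mu_k\ge3b$, and that the singular values $\sigma_i$ of $V_{k+1}$ are at least one.

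We now drop the index $k$. Since $\omega\le2/3$ and $\|U\|_2^2\le1+\varepsilon$,
\begin{equation}
\varepsilon_{k+1}=\frac14\sum_i(\sigma_i-\sigma_i^{-1})^2\le\frac14\sum_i(\sigma_i^2-1)=\frac{\varepsilon+\|\Omega U\|_F^2}{4}\le\frac{\varepsilon}2+\frac{\omega^2}4. \label{eps}
\end{equation}
Next, $V_{k+1}^{-\top}=(I+\Omega)^{-1}U^{-\top}$ and $(I+\Omega)^{-1}=I-\Omega+\Omega^2(I+\Omega)^{-1}$. Hence
$$Y_{k+1}-(I-\Omega)Y=-\tfrac12(I-\Omega)(U-U^{-\top})S+\tfrac12\Omega^2(I+\Omega)^{-1}U^{-\top}S.$$
Here $\|I-\Omega\|_2\le3/2$, $\|U-U^{-\top}\|_*\le\varepsilon$, $\|\Omega^2\|_*=\omega^2$ and $\|(I+\Omega)^{-1}U^{-\top}\|_2\le1$. This proves \eqref{increment}.

Finally, $-\tr(\Omega Y)=\frac12\mu\omega^2\ge\frac32b\omega^2$, so \eqref{increment} yields $\tr Y_{k+1}\ge\tr Y+b\omega^2-\frac34b\varepsilon$. Together with \eqref{eps} this gives $\Psi_{k+1}-\Psi_k\le-\frac14b\varepsilon-\frac12b\omega^2$. The lower bound in \eqref{descent} holds because $\tr Y\le b\|U\|_*\le b(n+\varepsilon/2)$ at every step. \qed
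\end{proof}

\begin{theorem}\label{thm:global}
Let $A$ be SPD. For every nonsingular $X_0$, the iterates of Algorithm \ref{alg1} converge at least R--linearly to a symmetric square root of $A$. For Lebesgue almost every $X_0\in\mathbb{R}^{n\times n}$ with $\det X_0>0$, the limit is $A^{1/2}$.
\end{theorem}

\begin{proof}
\emph{Convergence.} By \eqref{descent}, $\Psi_k$ decreases to a limit $\Psi_\infty$, and $\varepsilon_k,\omega_k\to0$. So $\{Y_k\}$ is bounded, and each of its limit points lies in $\mathcal{R}$ and has trace $-\Psi_\infty$.

We claim that for each $R\in\mathcal{R}$ there is a constant $C$ such that
\begin{equation}
|\tr Y-\tr R|\le C\|Y-Y^{\top}\|_F^2\quad\text{for all $Y$ near $R$ with $Y^{\top}Y=A$}. \label{errorbound}
\end{equation}
Take $R=\diag(r_i)$. The matrix $YR^{-1}$ is orthogonal and near $I$. By the inverse function theorem it equals $e^We^{W'}$ with small skew--symmetric $W$ and $W'$, where $W'$ is supported on the pairs with $r_i+r_j=0$ and $W$ on the other pairs. Since $W'$ anticommutes with $R$, the matrix $R'=e^{W'}R=e^{W'/2}Re^{-W'/2}$ is symmetric and has the same trace as $R$. From $Y=e^WR'$ we get
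$$\tr Y=\tr R+O(\|W\|_F^2),\qquad Y-Y^{\top}=WR+RW+o(\|W\|_F).$$
On the support of $W$ the numbers $|r_i+r_j|$ are bounded away from zero, so \eqref{errorbound} follows.

Let $Q_k$ be the orthogonal polar factor of $U_k$, so that $\|Y_k-Q_kS\|_F\le b\varepsilon_k$. Cover the limit points by finitely many neighborhoods on which \eqref{errorbound} holds, and apply it to $Q_kS$. For large $k$ we obtain
$$\Psi_k-\Psi_\infty\le C'(\varepsilon_k+\omega_k^2)\le\frac{4C'}{b}(\Psi_k-\Psi_{k+1}).$$
Hence $\Psi_k-\Psi_\infty$ decays geometrically, and by \eqref{descent} so do $\varepsilon_k$ and $\omega_k$. By \eqref{increment}, both $Y_k$ and $X_{k+1}=(I-\Omega_k)Y_k$ converge R--linearly to a point of $\mathcal{R}$.

\emph{The limit.} We follow the standard argument for the avoidance of unstable fixed points (compare \cite{Lee}). Let $R\in\mathcal{R}$ satisfy $\det R>0$ and $R\ne S$. Then $R$ has two negative eigenvalues, so one of the eigenvalues \eqref{eigs} exceeds one. Split each matrix as $E=E_u+E_c$, according to the eigenvalues of $\mathcal{T}'(R)$ in $(1,\infty)$ and in $[0,1]$. Choose $\gamma>0$ and a norm with $\|E\|=\max\{\|E_u\|,\|E_c\|\}$ such that $\mathcal{T}'(R)$ expands $E_u$ by at least $1+2\gamma$ and does not expand $E_c$. Let $B$ be a closed ball about $R$ on which $\mathcal{T}-\mathcal{T}'(R)$ is $\gamma$--Lipschitz.

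Suppose that two points of $B$ differ by $E\ne0$ with $\|E_u\|\ge\|E_c\|$. Then their images differ by $E^+$ with $\|E_u^+\|\ge(1+\gamma)\|E_u\|\ge\|E_c^+\|$. By induction, their orbits cannot both stay in $B$. So the closed set of points whose orbits stay in $B$ meets each translate of the expanding subspace at most once. By Fubini's theorem it has measure zero.

The map $\mathcal{T}$ is real analytic on the connected set $\{\det X>0\}$, which it maps into itself. By \eqref{lin}, its Jacobian determinant is nonzero at $2S$. It is therefore a local diffeomorphism outside a relatively closed null set, and preimages of null sets are null. The interiors of countably many balls $B$ cover all the roots $R$ under consideration. An orbit that converges to one of these roots eventually stays in one of the balls. Its starting point thus lies in a countable union of null sets. \qed
\end{proof}

\section{An order barrier}
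\label{sec:4}
In this section we fix $0<a<b$ and put $\kappa=b^2/a^2$ and $\Lambda=\log(b/a)=\frac12\log\kappa$. Let $\mathcal{A}$ be the class of SPD matrices, of any order, with spectrum in $[a^2,b^2]$.

A \emph{step of cost $m$} is a formula $\Phi(X,A)$ built from $I$, $X$ and $A$ by linear combinations with real coefficients, transpositions, and at most $m$ products and inversions. Intermediate results may be reused. The step is \emph{fully consistent} if, for every $A\in\mathcal{A}$, its inverses exist at $(A^{1/2},A)$ and
\begin{equation}
\Phi(X,X^2)=X\quad\text{for all real $X$ near $A^{1/2}$, symmetric or not.} \label{consistent}
\end{equation}
The steps \eqref{Newton}--\eqref{FPM2} are fully consistent. So is every formula without transposes that fixes $A^{1/2}$ for all $A\in\mathcal{A}$, such as Sra's. Indeed, $\Phi(X,X^2)$ is then a scalar rational function of $X$ that equals the identity on $[a,b]$.

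Let $\phi(x,\lambda)$ be the step for $n=1$. The step is \emph{superlinear} if $\partial_x\phi(s,s^2)=0$ for all $s\in[a,b]$. A \emph{scheme} is a finite sequence $\Phi_1,\dots,\Phi_N$ of steps. Its \emph{growth} at $A$ is the spectral radius of $\Phi_N'\cdots\Phi_1'$, where the derivatives are taken in $X$ at $(A^{1/2},A)$. The growth is a lower bound for the first--order error amplification in every norm. If the cyclic repetition of a scheme is stable at $A$, its growth there is at most one.

Our hard instances are the matrices $A_n$ whose square roots have the eigenvalues
$$\Gamma_n=\{ae^{i\Lambda/(n-1)}:\ 0\le i\le n-1\}.$$
Such spectra are used in the first experiment of \cite{OLD}.

\subsection{The lower bound}
The first lemma records what consistency forces on the derivative at the point $s=-t$, which lies outside the spectrum.

\begin{lemma}\label{lem:structure}
Let $\Phi$ be a fully consistent step of cost $m$. Let $S$ be diagonal with entries in $[a,b]$, and put $s=s_i$ and $t=s_j$, where $i\ne j$. The matrices supported on the positions $(i,j)$ and $(j,i)$ form an invariant subspace of $\Phi'$. The determinant of $\Phi'$ on this subspace has the form
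\begin{equation}
f(s,t)=\frac{P(s,t)}{q(s)q(t)}, \label{form}
\end{equation}
where $P$ and $q$ are polynomials of degree at most $2^{m+3}$ in each variable, and $q$ has no zero in $[a,b]$. For $t\in[a,b]$ with $q(-t)\neq0$ we have $f(-t,t)=1$. If $\Phi$ is superlinear, then $s-t$ divides $P$.
\end{lemma}

\begin{proof}
Evaluate the formula at the scalars $(s,s^2)$. Before the $k$th product or inversion, all available quantities lie in a space $\mathcal{G}_k=\{P/q_k:\deg P\le2^k\}$, where $\deg q_k\le2^k$ and $q_k$ has no zero in $[a,b]$. To see this, take $q_1=1$, take $q_{k+1}=q_k^2$ after a product, and take $q_{k+1}=q_kP$ after the inversion of $P/q_k$.

At $(S,S^2)$ all intermediate matrices are diagonal. Perturb $X$ or $A$ in the positions $(i,j)$ and $(j,i)$. The rules $d(YZ)=dY\,Z+Y\,dZ$ and $d(Y^{-1})=-Y^{-1}dY\,Y^{-1}$ show that all first--order changes stay in these positions. They also show that the $k$th operation multiplies their entries by factors $g(s)h(t)$ with $g,h\in\mathcal{G}_{k+1}$. A transposition only exchanges the two entries.

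Let $M(s,t)$ and $M_A(s,t)$ be the $2\times2$ matrices of the derivatives of $\Phi$ in $X$ and in $A$. Since $1\in\mathcal{G}_{k+1}$, their entries have the common denominator $\tilde q(s)\tilde q(t)$, where $\tilde q=q_2\cdots q_{m+1}$. The degrees of $\tilde q$ and of the numerators are below $2^{m+2}$ in each variable. This gives \eqref{form} for $f=\det M$, with $q=\tilde q^2$.

On our subspace $SE+ES=(s+t)E$. Differentiating \eqref{consistent} therefore gives $M+(s+t)M_A=I$ on $[a,b]^2$, and hence as an identity of rational functions. So $M(-t,t)=I$ when $q(-t)\ne0$.

Finally, let $n=2$ and $S=tI$. A symmetric error $E$ can be diagonalized without changing $S$, so $\Phi'[E]=\partial_x\phi(t,t^2)E$. For a superlinear step, $M(t,t)$ thus annihilates $(1,1)^{\top}$, and $f(t,t)=0$. \qed
\end{proof}

The next proposition shows that such a function needs many poles if it is bounded and vanishes to high order on the diagonal. The proof compares zeros and poles by means of an equilibrium measure, as in Gonchar's lower bound for Zolotarev numbers \cite{Gonchar}.

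\begin{proposition}\label{prop:potential}
Let $\Lambda\ge16$, $1\le\delta\le\Lambda/8$ and $D\ge1$, and let $n$ be sufficiently large in terms of these three numbers. Let $f$ have the form \eqref{form}, with degrees at most $D$ and with $q\ne0$ on $[a,b]$. Suppose that $f(-t,t)=1$ for all $t\in[a,b]$ with $q(-t)\ne0$, that $(s-t)^\nu$ divides $P$, and that $|f(s,t)|\le K^2$ for all distinct $s,t\in\Gamma_n$. Then
$$\nu\delta\le4\log K+128\,D\delta^2/\Lambda.$$
\end{proposition}

\begin{proof}
Below, $o(1)$ refers to $n\to\infty$ and is uniform in $f$.

\emph{Choosing $t$ away from the poles.} Define
$$\chi(\theta)=2\arcsinh\frac{e^{\delta/2}}{\sinh(|\theta|/2)},\qquad h(\theta)=2\arcsinh\frac1{\sinh(|\theta|/2)}=2\log\coth\frac{|\theta|}4.$$
We have $\chi(\theta)\le\delta+h(\theta)$ for $|\theta|\le\delta$, and $\chi(\theta)\le h(|\theta|-\delta)$ for $|\theta|>\delta$. Since $\int_{\mathbb{R}}h=2\pi^2$, it follows that $\int_{\mathbb{R}}\chi\le2\delta^2+4\pi^2$.

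Let $\eta=\Lambda/(n-1)$. For each complex root $\zeta\ne0$ of $q$, discard the at most two points $t\in\Gamma_n$ with $|\log(t/|\zeta|)|<\eta$. Since $\chi$ decreases in $|\theta|$, the sum of $\chi(\log(t/|\zeta|))$ over the remaining points is at most $\eta^{-1}\int\chi$. At least $(n-3)/2-2D$ of the remaining points have $\log t$ in the middle half of $[\log a,\log b]$. One of them therefore satisfies
\begin{equation}
\sum_{\zeta\ne0}\chi\big(\log(t/|\zeta|)\big)\le(1+o(1))\,\frac{D(4\delta^2+8\pi^2)}{\Lambda}, \label{goodt}
\end{equation}
where roots are counted with multiplicity. Fix this $t$. By construction, $q(-t)\ne0$.

\emph{A change of variable.} Put $u(z)=4zt/(z+t)^2$. For $z\ne-t$,
$$(s-z)(t^2/s-z)=(t+z)^2\big(1-u(z)/u(s)\big).$$
Apply this to each root of $P(\cdot,t)$ and of $q$, and use $f(-t,t)=1$. We obtain
$$f(s,t)f(t^2/s,t)=F(u(s)),\qquad F(u)=\prod_{j=1}^D\frac{u-v_j}{u-w_j}.$$
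Here the $v_j$ and the $w_j$ are the images under $u$ of the roots of $P(\cdot,t)$ and of $q$, and both lists are padded with zeros to length $D$. At least $\nu$ of the $v_j$ equal one.

We have $u(te^\theta)=\cosh^{-2}(\theta/2)$. If $\theta\in(0,\Lambda/4]$ is a multiple of $\eta$, then $te^{\pm\theta}\in\Gamma_n$. So $|F|\le K^4$ on a set of points, independent of $f$, that becomes dense in $[u_0,1]$, where $u_0=\cosh^{-2}(\Lambda/8)\le4e^{-\Lambda/4}$.

\emph{Comparing zeros and poles.} Let $\ell=e^{-\delta}$, so that $u_0+\ell<3/4$. Let $\tau$ be the arcsine probability measure on $[u_0,u_0+\ell]$. Its potential is given by the classical formula \cite{ST}
\begin{equation}
\int\log|u-w|\,d\tau(u)=\log\frac\ell4+g(w),\qquad \cosh g(w)=\frac{|w-u_0|+|w-u_0-\ell|}{\ell}, \label{green}
\end{equation}
with $g(w)\ge0$ for all $w\in\mathbb{C}$.

For a polynomial $P_1$ of degree at most $D$, put $\mathcal{M}(P_1)=\exp\int\log|P_1|\,d\tau$. After the Joukowski substitution this is a Mahler measure, so it is continuous in the coefficients and positive for $P_1\ne0$. If $|P_1|\le|P_2|$ on our set of points, then $\mathcal{M}(P_1)\le(1+o(1))\mathcal{M}(P_2)$. Otherwise we could normalize a sequence of such pairs and pass to a limit with $P_2\neq0$, $|P_1|\le|P_2|$ on $[u_0,1]$ and $\mathcal{M}(P_1)>\mathcal{M}(P_2)$, which is impossible. Taking $P_1=\prod(u-v_j)$ and $P_2=K^4\prod(u-w_j)$ gives
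\begin{equation}
\nu g(1)\le\sum_jg(v_j)\le4\log K+\sum_jg(w_j)+o(1). \label{balance}
\end{equation}

Since $1-u\ge1/4$ on the support of $\tau$, the first formula in \eqref{green} gives $g(1)\ge\delta$. The second gives $\sinh^2(g(w)/2)\le|w-u_0|/\ell$, and hence
$$g(w)\le2\arcsinh\sqrt{|w|/\ell}+2\sqrt{u_0/\ell}.$$
The last term is at most $4e^{-\Lambda/16}\le24/\Lambda$. The first term vanishes for $w=0$. For $w=u(\zeta)$ with $\zeta\ne0$ it is at most $\chi(\log(t/|\zeta|))$, because $|\zeta+t|\ge\big||\zeta|-t\big|$. Now \eqref{goodt} and \eqref{balance} yield
$$\nu\delta\le4\log K+\frac{D(4\delta^2+8\pi^2+24)}{\Lambda}+o(1).$$
Since $4\delta^2+8\pi^2+24\le107\delta^2$, the claim holds for large $n$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m,\nu\ge1$ and $K\ge1$, and let $n$ be sufficiently large in terms of $m$, $\nu$, $K$ and $\kappa$. Consider a scheme of $N$ fully consistent steps of cost $m$, of which at least $\nu$ are superlinear. If its growth at $A_n$ is at most $K$, then
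\begin{equation}
N\ge2^{-m-12}\,\frac{\nu^2\log\kappa}{\nu+8\log K}. \label{barrier}
\end{equation}
\end{theorem}

\begin{proof}
Put $D=2^{m+3}N$ and $\delta=1+8(\log K)/\nu$. Then \eqref{barrier} is equivalent to $D\ge\nu\Lambda/(256\delta)$. If $\Lambda<16$ or $\delta>\Lambda/8$, this follows from $D\ge\nu$.

In the remaining case, suppose that $D<\nu\Lambda/(256\delta)$. Only finitely many $D$ are possible, so one threshold for $n$ in Proposition \ref{prop:potential} serves for all of them. Let $f$ be the product of the $N$ determinants from Lemma \ref{lem:structure}. For distinct $s,t\in\Gamma_n$, the number $f(s,t)$ is a product of two eigenvalues of $\Phi_N'\cdots\Phi_1'$, so $|f(s,t)|\le K^2$. Lemma \ref{lem:structure} supplies the other hypotheses of the proposition. Since $4\log K\le\nu\delta/2$, we obtain $\nu\delta/2\le128D\delta^2/\Lambda$, a contradiction. \qed
\end{proof}

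\begin{remark}
The matrix $A_n$ does not depend on the scheme. The coefficients may therefore be chosen with complete knowledge of $A_n$, provided that each resulting formula is fully consistent.
\end{remark}

\begin{remark}\label{rem:sym}
Symmetrizing the iterates does not avoid the barrier. Suppose that each step fixes $A^{1/2}$ for $A\in\mathcal{A}$ and maps symmetric inputs to symmetric outputs. On symmetric inputs, we can compute each intermediate matrix together with its transpose. This gives a formula of cost $2m$ without transposes, which is fully consistent. Its block $M(s,t)$ is diagonal and has $(1,1)^{\top}$ as an eigenvector, so it is a multiple of $I$. The original step multiplies symmetric errors by the same number. The proof above uses only these blocks, so \eqref{barrier} holds with $2m$ in place of $m$.
\end{remark}

\subsection{Sharpness}
The matching scheme uses \eqref{FPM2} and its mirror image
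\begin{equation}
X\mapsto(AX^{\top}+\mu X)(XX^{\top}+\mu I)^{-1}. \label{mirror}
\end{equation}
Both are fully consistent steps of cost four.

\begin{theorem}\label{thm:upper}
Given $\nu\ge1$ and $K\ge1$, let
$$J=\Big\lceil\frac{9\nu^2\log\kappa}{\nu+8\log K}\Big\rceil,\qquad \mu_j=a^2\kappa^{(2j-1)/(2J)}\quad(1\le j\le J).$$
For each $j$ apply \eqref{FPM2} and \eqref{mirror} with $\mu=\mu_j$, and then apply \eqref{Newton} $\nu$ times. This scheme has $\nu+2J$ steps. At every $A\in\mathcal{A}$, its derivative amplifies the Frobenius norm of an error by a factor less than $K$.
\end{theorem}

\begin{proof}
By \eqref{multipliers}, the two steps with parameter $\mu$ together multiply an entry of the error by
$$\frac{(\mu-st)^2}{(\mu+s^2)(\mu+t^2)}=\frac{\sinh^2y}{\sinh^2y+\cosh^2(d/2)}\le\min\{1,e^{2|y|-d}\},$$
where $y=\frac12\log(\mu/(st))$ and $d=|\log(s/t)|$. The numbers $\frac12\log\mu_j$ are the midpoints of a partition of $[\log a,\log b]$ into cells of length $\eta=\Lambda/J$. So at least $d/(2\eta)-1$ of them have $|y|\le d/4$, and each of these contributes a factor at most $e^{-d/2}$. Each Newton step contributes at most $e^d/2$ in modulus. The total factor is at most
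$$2^{-\nu}\exp\Big(\big(\nu+\tfrac12\big)d-\frac{d^2}{4\eta}\Big)\le2^{-\nu}\exp\big((\nu+\tfrac12)^2\eta\big)\le2^{-\nu}\exp\Big(\frac{9\nu^2\log\kappa}{8J}\Big)\le\Big(\frac{e^{1/8}}2\Big)^{\nu}K,$$
which is less than $K$. \qed
\end{proof}

Since $N\ge\nu$, the two theorems prove \eqref{law} for each fixed $m\ge4$.

Define the \emph{order} $p$ of a scheme as the order to which its scalar composition, minus $s$, vanishes at $x=s$ when $\lambda=s^2$, for all but finitely many $s\in[a,b]$. This is the order of convergence per cycle for commuting symmetric errors.

\begin{corollary}\label{cor:order}
Fix $m\ge4$. Consider the schemes of fully consistent steps of cost $m$ whose cyclic repetition is stable for all $A\in\mathcal{A}$. The supremum of their orders per step, $p^{1/N}$, is $1+\Theta(1/\log\kappa)$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
The induction in Lemma \ref{lem:structure}, started from degree one, shows that a scalar step has degree at most $2^m$ in $x$. It is nonconstant in $x$ for all but finitely many $\lambda$, since $\sqrt\lambda$ is not a rational function. So a superlinear step has order at most $2^m$, and every other step has order one. Orders multiply under composition, so a scheme with $\nu$ superlinear steps has $p\le2^{m\nu}$. Theorem \ref{thm:lower} with $K=1$ gives $\nu/N\le2^{m+12}/\log\kappa$. Conversely, Theorem \ref{thm:upper} with $\nu=K=1$ gives a self--correcting cycle with $p\ge2$ and $N=O(\log\kappa)$. \qed
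\end{proof}

\begin{remark}
Full consistency cannot be dropped. Replace $\mu_k$ in Algorithm \ref{alg1} by the constant $3b$. The result is a superlinear step of cost three. By the proof of Lemma \ref{lem:derivative}, its growth on $\mathcal{A}$ is at most $1-\frac23\kappa^{-1/2}$. It is thus stable, with order two per step, for every $\kappa$.
\end{remark}

\section{Extension to $p$th roots}
\label{sec:5}
Newton's iteration for $A^{1/p}$,
\begin{equation}
X_{k+1}=X_k+\tfrac1pX_k^{1-p}(A-X_k^p), \label{Newtonp}
\end{equation}
is also unstable in general, and it is usually stabilized by coupling \cite{Iannazzo06}. Here too the skew--symmetric part of the iterate can replace the second matrix.

Let $\sym X$ and $\skw X$ denote $\frac12(X\pm X^{\top})$. Given $X$, put
$$H=\sym X,\qquad W=\skw X,\qquad C=HW-WH,\qquad R=A-H^p-C,$$
and define
\begin{multline*}
\mathcal{T}_p(X)=X+\frac1p\Big[\sym(H^{1-p}R)+\skw\Big(H^{1-p}\sum_{k=0}^{p-2}(k+1)H^kRH^{p-2-k}\Big)\\
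+C-\sum_{k=0}^{p-1}H^kWH^{p-1-k}\Big].
\end{multline*}
This takes one inverse and $O(p)$ products.

\begin{theorem}\label{thm:p}
Let $p\ge2$ be an integer and let $A$ be SPD, scaled so that $\|A\|_2\le1$. From an SPD start that commutes with $A$, the map $\mathcal{T}_p$ produces the iterates of \eqref{Newtonp}, which converge quadratically to $A^{1/p}$. All eigenvalues of $\mathcal{T}_p'(A^{1/p})$ lie in $[0,1)$.
\end{theorem}

\begin{proof}
If $X$ is SPD and commutes with $A$, then $W=C=0$ and the argument of $\skw$ is symmetric. So the step is \eqref{Newtonp}, which reduces to the scalar Newton iteration with a positive start.

Now let $A^{1/p}=\diag(s_i)$. The derivative annihilates diagonal errors. For $i<j$ put $s=s_i$, $t=s_j$ and
$$\alpha=\sum_{k=0}^{p-1}s^kt^{p-1-k},\qquad \beta(s,t)=\sum_{k=0}^{p-2}(k+1)s^kt^{p-2-k}.$$
Use the $(i,j)$ entries of the symmetric and skew--symmetric parts of the error as coordinates. The derivative acts on them by $M=I-uv^{\top}-\frac1pz\,(0,1)$, where
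$$u=\frac1{2p}\begin{pmatrix}s^{1-p}+t^{1-p}\\ s^{1-p}\beta(s,t)-t^{1-p}\beta(t,s)\end{pmatrix},\qquad v=\begin{pmatrix}\alpha\\ s-t\end{pmatrix},\qquad z=\begin{pmatrix}t-s\\ \alpha\end{pmatrix}.$$
The identity $(s-t)\beta(s,t)=ps^{p-1}-\alpha$ gives $v^{\top}u=1$, and clearly $v^{\top}z=0$. Hence $v^{\top}M=0$ and $\tr M=1-\alpha/p$. The eigenvalues of $M$ are therefore $0$ and $1-\alpha/p$, and $0<\alpha\le p$. \qed
\end{proof}

\section{Conclusion}
\label{sec:6}
Among fully consistent steps of bounded cost, a class that contains both methods of \cite{OLD}, no choice of scaling parameters gives a stable cycle an order per step above $1+O(1/\log\kappa)$. The second method of \cite{OLD}, used with its mirror image and an occasional Newton step, attains this order. The barrier disappears when a step uses the symmetry of $A$ while letting its iterates be nonsymmetric. One inverse and two products then give self--correction, quadratic convergence from commuting SPD starts, and convergence to $A^{1/2}$ from almost every start with positive determinant.

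The constant in \eqref{barrier} has not been optimized, and the bound should be read as an asymptotic statement. Our stability results concern the first--order propagation of errors from step to step. We have not carried out a floating point error analysis of the individual operations, nor numerical experiments.

\begin{thebibliography}{99}
\bibitem{AP} Ablin P. and Peyr\'e G.: Fast and accurate optimization on the orthogonal manifold without retraction. Proceedings of the 25th International Conference on Artificial Intelligence and Statistics (2022).
\bibitem{BIMM} Bini D. A., Iannazzo B., Meini B. and Meng J.: Component-wise accurate fixed point iterations for computing the square root of a singular M-matrix. arXiv:2609.27520 (2026).
\bibitem{Brockett} Brockett R. W.: Least squares matching problems. Linear Algebra and its Applications. \textbf{122--124}, 761--777 (1989).
\bibitem{DB} Denman E. D. and Beavers A. N.: The matrix sign function and computations in systems. Applied Mathematics and Computation. \textbf{2}, 63--94 (1976).
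\bibitem{GKS} Gao B., Kressner D. and Shao M.: A mixed precision algorithm for the matrix square root. arXiv:2607.12430 (2026).
\bibitem{Gawlik} Gawlik E. S.: Zolotarev iterations for the matrix square root. SIAM Journal on Matrix Analysis and Applications. \textbf{40}, 696--719 (2019).
\bibitem{Gonchar} Gonchar A. A.: Zolotarev problems connected with rational functions. Mathematics of the USSR--Sbornik. \textbf{7}, 623--635 (1969).
\bibitem{Higham86} Higham N. J.: Newton's method for the matrix square root. Mathematics of Computation. \textbf{46}, 537--549 (1986).
\bibitem{HighamPolar} Higham N. J.: Computing the polar decomposition---with applications. SIAM Journal on Scientific and Statistical Computing. \textbf{7}, 1160--1174 (1986).
\bibitem{HighamBook} Higham N. J.: Functions of Matrices: Theory and Computation. SIAM (2008).
\bibitem{Iannazzo03} Iannazzo B.: A note on computing the matrix square root. Calcolo. \textbf{40}, 273--283 (2003).
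\bibitem{Iannazzo06} Iannazzo B.: On the Newton method for the matrix $p$th root. SIAM Journal on Matrix Analysis and Applications. \textbf{28}, 503--523 (2006).
\bibitem{Kung} Kung H. T.: A bound on the multiplicative efficiency of iteration. Journal of Computer and System Sciences. \textbf{7}, 334--342 (1973).
\bibitem{Lee} Lee J. D., Panageas I., Piliouras G., Simchowitz M., Jordan M. I. and Recht B.: First-order methods almost always avoid strict saddle points. Mathematical Programming. \textbf{176}, 311--337 (2019).
\bibitem{LZMH} Li B., Zhang L., Mokhtari A. and He N.: On the crucial role of initialization for matrix factorization. arXiv:2410.18965 (2024).
\bibitem{Meini} Meini B.: The matrix square root from a new functional perspective: theoretical results and computational issues. SIAM Journal on Matrix Analysis and Applications. \textbf{26}, 362--376 (2004).
\bibitem{OLD} Oviedo H., Lara H. and Dalmau O.: Scaled fixed point algorithm for computing the matrix square root. arXiv:2002.08471 (2020).
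\bibitem{ST} Saff E. B. and Totik V.: Logarithmic Potentials with External Fields. Springer (1997).
\bibitem{Sra} Sra S.: On the matrix square root via geometric optimization. Electronic Journal of Linear Algebra. \textbf{31}, 433--443 (2016).
\end{thebibliography}
\end{document}
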